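\documentclass[10pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\td}{\,\textup{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Stage energy overshoot of passive Runge-Kutta methods for port-Hamiltonian descriptor systems with quadratic Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the energy at the stages of a Runge-Kutta step for unforced port-Hamiltonian descriptor systems whose Hamiltonian is a positive semidefinite quadratic form.
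The overshoot of a method is the worst ratio of stage energy to initial energy, over all such systems and all step sizes.
For $s$-stage Gauss-Legendre collocation, which has an exact discrete power balance, we compute the overshoot exactly. It is asymptotic to $2s/\pi$.
We then consider all algebraically stable methods with positive weights, nodes in $[0,1]$, at most $s$ stages and classical order at least $p$, where $3\le p\le 2s$.
Their smallest overshoot is shown to lie between $1+c\,\Theta$ and $1+C\,\Theta\log^2(2+\Theta)$, where $\Theta=p^2/(s(2s-p+1))$ and $c,C>0$ are absolute constants.
In this class, the overshoot can therefore stay bounded as $p\to\infty$ if and only if $s/p$ stays away from $1/2$.
When $s/p$ exceeds an absolute constant, the optimal rate $1+\mc O(p^2/s^2)$ is attained with an exact power balance.
\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) systems \cite{SchJ14} describe physical models through the storage, exchange and dissipation of energy.
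Their dissipation inequality holds between any two instants, so an unforced trajectory never leaves the energy sublevel set in which it starts.
Mehrmann and Morandin \cite{MehM19} introduced a general class of pH descriptor systems (pHDAEs).
Building on \cite{KotL19}, they proved that Gauss-Legendre collocation reproduces the power balance equation (PBE) exactly, for every step size, when the Hamiltonian is quadratic.
Other Hamiltonians have since been treated with discrete gradients \cite{KinMS25}.
The discrete PBE compares only the two ends of a step.
The coefficients of the model and the discrete Dirac structure of \cite{MehM19}, however, are evaluated at the stages.
It is thus the stage energy that determines the region in which the model has to be valid.

For a general Runge-Kutta method, the dissipation inequality at the end of the step follows from algebraic stability \cite{BurB79,Cro79}.
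Bounds for the stages that do not depend on stiffness are provided by the theory of BSI-stability \cite{Dek84,FraSU85}, see also \cite[Section IV.14]{HaiW96}, and by energy estimates for diagonally implicit methods \cite{SalT22}.
The constants in these bounds depend on the method.
Contractivity inside the step has been studied in connection with delay equations \cite{BelZ92}.
The closest lower bound is due to Gottlieb et al.~\cite[Theorem 9]{GotGHLST26}, who prove that an algebraically stable method with non-negative coefficients has order at most two.
It can be deduced from their result that, from order three on, the stage energy sometimes exceeds the initial energy.
We know of no earlier result on how large this excess has to be.

In this paper we determine how far the discrete dissipation inequality of \cite{MehM19} can be extended to the stages.
We assume that the Hamiltonian is a positive semidefinite quadratic form, and we call \emph{overshoot} the worst ratio of stage energy to initial energy, over all unforced systems and all step sizes.
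For Gauss-Legendre collocation with nodes $\gamma_i$ and weights $\beta_i$, we show that the overshoot at the $i$-th stage is exactly $4\gamma_i(1-\gamma_i)/\beta_i$.
Our main result concerns the infimum $K^*(s,p)$ of the overshoot over the algebraically stable methods with positive weights, nodes in $[0,1]$, at most $s$ stages and classical order at least $p$.
For $3\le p\le2s$ we prove that
\begin{equation}\label{eq:main}
  c\,\Theta\le K^*(s,p)-1\le C\,\Theta\log^2(2+\Theta),\qquad \Theta:=\frac{p^2}{s(2s-p+1)},
\end{equation}
with absolute constants $c,C>0$.
Large stage energies are therefore unavoidable near the maximal order $2s$, while any fixed fraction of additional stages is enough to keep them bounded.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:gauss} treats Gauss-Legendre collocation.
In Section~\ref{sec:lower} we prove two lower bounds.
In Section~\ref{sec:upper} we construct two families of methods and deduce \eqref{eq:main}.
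Section~\ref{sec:examples} shows the overshoot in two electrical circuits.

\section{Discretized port-Hamiltonian descriptor systems}\label{sec:setting}

\subsection{Formulation}

Let $\mc H(x)=\frac12x^TQx$ with a constant matrix $Q=Q^T\ge0$.
We consider pHDAEs in the sense of \cite{MehM19}, written in the compact form
\begin{equation}\label{eq:phdae}
  \bmat{E\dot x\\-y}=(\Gamma-W)\bmat{z\\u},\qquad \Gamma=-\Gamma^T,\quad W=W^T\ge0,\quad E^Tz=Qx.
\end{equation}
Here $u$ and $y$ are the input and the output, $E,z,\Gamma,W$ may depend on $(t,x)$, and $E$ may be singular or rectangular.

A Runge-Kutta method has a matrix $A=[\alpha_{ij}]\in\R^{s,s}$, weights $\beta_j$ and nodes $\gamma_i=\sum_j\alpha_{ij}$.
As in \cite{MehM19}, \emph{the nodes are always assumed to lie in $[0,1]$}.
They may coincide, but stages with identical rows of $A$ are understood to have been merged.
By order we mean the classical order.
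A step of size $h$ is given by
\begin{equation}\label{eq:rk}
  x_i=x_0+h\sum_{j=1}^s\alpha_{ij}\dot x_j,\qquad x_f=x_0+h\sum_{j=1}^s\beta_j\dot x_j,
\end{equation}
where $(x_i,\dot x_i,u_i,y_i)$ satisfies \eqref{eq:phdae} at time $t_0+h\gamma_i$. Multiplying \eqref{eq:phdae} by $[z^T,u^T]$ gives
\begin{equation}\label{eq:power}
  x_i^TQ\dot x_i\le y_i^Tu_i,
\end{equation}
and the difference between the two sides is the dissipated power.
With $M_{ij}:=\beta_i\alpha_{ij}+\beta_j\alpha_{ji}-\beta_i\beta_j$ one has the standard identity
\[
  \mc H(x_f)-\mc H(x_0)=h\sum_j\beta_jx_j^TQ\dot x_j-\frac{h^2}2\sum_{i,j}M_{ij}\dot x_i^TQ\dot x_j.
\]

\begin{definition}[passive and conservative methods]
  A method with positive weights is \emph{passive} (algebraically stable) if $M$ is positive semidefinite, and \emph{conservative} if $M=0$.
\end{definition}

Passive methods satisfy $\mc H(x_f)-\mc H(x_0)\le h\sum_j\beta_jy_j^Tu_j$.
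Conservative methods, such as Gauss-Legendre collocation, satisfy the exact discrete PBE.

\begin{definition}[overshoot]
  The \emph{overshoot} of a method is the smallest $K\in[1,\infty]$ such that $\mc H(x_i)\le K\mc H(x_0)$ for all stages, all systems \eqref{eq:phdae} with $u=0$, all $h>0$ and all solutions of \eqref{eq:rk}.
  We denote by $K^*(s,p)$ the infimum of $K$ over the passive methods with at most $s$ stages and order at least $p$.
\end{definition}

\subsection{Properties}

\subsubsection{Admissible families}

The overshoot has a purely algebraic description.
We call vectors $\xi,X_i,k_i$ in a Euclidean space an \emph{admissible family} if
\[
  X_i=\xi+\sum_j\alpha_{ij}k_j\quad\text{and}\quad X_i^Tk_i\le0\qquad\text{for all }i.
\]

\begin{lemma}\label{lem:adm}
  The overshoot is the smallest $K$ such that $|X_i|^2\le K|\xi|^2$ for all $i$ and all admissible families.
\end{lemma}
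\begin{proof}
  By \eqref{eq:power}, a step with $u=0$ gives the admissible family $\xi=Q^{1/2}x_0$, $X_i=Q^{1/2}x_i$, $k_i=hQ^{1/2}\dot x_i$.
  Conversely, take an admissible family.
  Since the rows of $A$ are distinct, there is a small positive vector $\eta$ for which the numbers $1-(A\eta)_i$ are positive and distinct.
  Append the coordinate $\varepsilon>0$ to $\xi$ and the coordinate $-\varepsilon\eta_j$ to $k_j$.
  The new family is admissible, and its $X_i$ are distinct and nonzero. We have $k_i=(J_i-R_i)X_i$ with
  \[
    J_i=\frac{k_iX_i^T-X_ik_i^T}{|X_i|^2}=-J_i^T,\qquad R_i=-\frac{X_i^Tk_i}{|X_i|^2}I\ge0.
  \]
  Interpolating these matrices with non-negative bump functions, we get a smooth pH system $\dot x=(J(x)-R(x))x$ that has the stages $X_i$ for $h=1$. It remains to let $\varepsilon\to0$.
\end{proof}

Note that for distinct nodes we can interpolate in $t$ instead of $x$, so that linear time-varying systems already give the worst case.

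\subsubsection{Order conditions and test polynomials}

We use the simplifying assumptions
\[
  \sum_j\beta_jf(\gamma_j)=\int_0^1f,\qquad
  \sum_j\alpha_{ij}f(\gamma_j)=\int_0^{\gamma_i}f,\qquad
  \sum_i\beta_if(\gamma_i)\alpha_{ij}=\beta_j\int_{\gamma_j}^1f.
\]
They are called $\mathsf B(q)$, $\mathsf C(q)$ and $\mathsf D(q)$, respectively, if they hold for all polynomials $f$ of degree less than $q$.
By Butcher's theorem, $\mathsf B(2q+1)$, $\mathsf C(q)$ and $\mathsf D(q)$ imply order $2q+1$ \cite[Section IV.5]{HaiW96}.
Conversely, order $2q+1$ and positive weights imply $\mathsf B(2q+1)$ and $\mathsf C(q)$ \cite[Section IV.13]{HaiW96}, because the order conditions give $\sum_i\beta_i(\sum_j\alpha_{ij}\gamma_j^{k-1}-\gamma_i^k/k)^2=0$ for $k\le q$.
Let $\R[\tau]_m$ be the space of polynomials of degree at most $m$.

\begin{lemma}\label{lem:poly}
  Assume $\mathsf C(q)$. If $H\in\R[\tau]_{2q}$ is non-negative on $\R$ and $H'(\gamma_j)\le0$ for all $j$, then $H(\gamma_i)\le KH(0)$ for all $i$.
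\end{lemma}
\begin{proof}
  Write $H=|\chi|^2$ with a complex polynomial $\chi$ of degree at most $q$.
  Then $\xi=\chi(0)$, $X_j=\chi(\gamma_j)$, $k_j=\chi'(\gamma_j)$ is an admissible family in $\mathbb C\cong\R^2$.
\end{proof}

If $H>0$ and $H'(\gamma_j)=0$ for all $j$, these $X_j$ are stages of the lossless planar system
\begin{equation}\label{eq:planar}
  \dot x=\ii\lambda(t)x,\qquad\lambda=\operatorname{Im}(\chi'/\chi).
\end{equation}

\subsubsection{Notation}

We write $a\lesssim b$ or $a=\mc O(b)$ if $|a|\le Cb$ with an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
The norms of $L^2(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$.
We set $\ip vw=\sum_j\beta_jv_j^Tw_j$, where a function stands for the vector of its values at the nodes.
A function of $\tau\in[0,1]$ is also regarded as an even $2\pi$-periodic function of $\vartheta$ through $\tau=\sin^2(\vartheta/2)$, so that $\textup{d}\tau=\frac12\sin\vartheta\td\vartheta$.
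For such a function, a prime always denotes the derivative in $\tau$.

For odd $m$, the relation $\psi_m(\sin\varphi)=\frac{\sin m\varphi}{m\sin\varphi}=\frac1m\sum_{|k|<m/2}\cos2k\varphi$ defines an even polynomial $\psi_m$ of degree $m-1$. It satisfies
\begin{equation}\label{eq:bump}
  |\psi_m(y)|\le\min\Big\{1,\frac1{m|y|}\Big\},\qquad 1-\psi_m(y)\le\frac{m^2y^2}2\qquad\text{for }|y|\le1.
\end{equation}
All further symbols are local to the subsection or proof in which they appear.

\section{Gauss-Legendre collocation}\label{sec:gauss}

For the method of \cite{MehM19}, there is a sharp dissipation inequality for each stage, which also covers nonzero inputs.

\begin{theorem}[stage dissipation inequality]\label{thm:gauss}
  Consider $s$-stage Gauss-Legendre collocation, and let
  \[
    \kappa_i=\frac{4\gamma_i(1-\gamma_i)}{\beta_i},\qquad
    \theta_{ij}=\frac{\gamma_i(1-\gamma_j)}{\gamma_i(1-\gamma_j)+\gamma_j(1-\gamma_i)}\in(0,1).
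  \]
  Then every step for a system \eqref{eq:phdae} satisfies
  \begin{equation}\label{eq:stage}
    \mc H(x_i)\le\kappa_i\Big(\mc H(x_0)+h\sum_j\theta_{ij}\beta_jy_j^Tu_j\Big).
  \end{equation}
  No $\kappa_i$ can be decreased, even for unforced lossless linear systems in the plane.
  In particular $K=\max_i\kappa_i$, and $K\sim2s/\pi$ as $s\to\infty$.
\end{theorem}
\begin{proof}
  Let $P$ be the Legendre polynomial of degree $s$ with $P(1)=1$, and let $\omega(\tau)=P(2\tau-1)$.
  The formula for the Gauss weights and the Legendre equation give
  \[
    \beta_j\gamma_j(1-\gamma_j)\omega'(\gamma_j)^2=1,\qquad
    \frac{\omega''(\gamma_j)}{\omega'(\gamma_j)}=-\frac{1-2\gamma_j}{\gamma_j(1-\gamma_j)}.
  \]
  It follows that every $H\in\R[\tau]_{2s}$ satisfies
  \begin{equation}\label{eq:hermite}
    \frac{H(\tau)}{\omega(\tau)^2}=H(0)+\sum_j\beta_jH(\gamma_j)\frac{\tau(1-\tau)}{(\tau-\gamma_j)^2}
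    +\sum_j\beta_jH'(\gamma_j)\frac{\tau(1-\gamma_j)}{\tau-\gamma_j}.
  \end{equation}
  Indeed, after multiplication by $\omega^2$ both sides lie in $\R[\tau]_{2s}$, agree at $0$, and have the same values and derivatives at the nodes.
  This is a variant of the interpolation formula of Egerv\'ary and Tur\'an \cite{EgeT58}.

  Let $H(\tau)=\mc H(\tilde x(t_0+h\tau))$, where $\tilde x$ is the collocation polynomial.
  Then $H'(\gamma_j)\le hy_j^Tu_j$, and $H\ge0$ also outside the step.
  We evaluate \eqref{eq:hermite} at $\tau=\gamma_i/(2\gamma_i-1)\notin[0,1]$, taking the limit $\tau\to\infty$ if $\gamma_i=1/2$, and obtain
  \[
    \sum_j\frac{\gamma_i(1-\gamma_i)\,\beta_jH(\gamma_j)}{\big(\gamma_i(1-\gamma_j)+\gamma_j(1-\gamma_i)\big)^2}\le H(0)+\sum_j\theta_{ij}\beta_jH'(\gamma_j).
  \]
  The term $j=i$ on the left is $H(\gamma_i)/\kappa_i$, which proves \eqref{eq:stage}.

  For sharpness, consider
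  \[
    H(\tau)=\omega(\tau)^2\Big(1+\frac{4\gamma_i(1-\gamma_i)\tau(1-\tau)}{(\tau-\gamma_i)^2}\Big)
    =\Big(\omega(\tau)\frac{\tau+\gamma_i-2\gamma_i\tau}{\tau-\gamma_i}\Big)^2.
  \]
  By comparison with \eqref{eq:hermite}, we have $H(0)=1$, $H(\gamma_i)=\kappa_i$ and $H'(\gamma_j)=0$ for all $j$.
  The systems \eqref{eq:planar} associated with $H+\varepsilon$ have the energy ratio $(\kappa_i+\varepsilon)/(1+\varepsilon)$.

  Finally, $\kappa_i=g(2\gamma_i-1)$ for $g(y)=(1-y^2)^2P'(y)^2+s(s+1)(1-y^2)P(y)^2$, and $g'(y)=-2s(s+1)yP(y)^2$.
  Since $|P|\le1$ and $P$ has a zero of size $\mc O(1/s)$, we get $K=g(0)+\mc O(1)$.
  Wallis' formula gives $g(0)\sim2s/\pi$.
\end{proof}

For $s=1,2,3$ the overshoot is $1$, $4/3$ and $9/4$. In particular $K^*(s,p)=1$ for $p\le2$.

\section{Lower bounds}\label{sec:lower}

\subsection{Methods of nearly maximal order}

We first show that the growth in Theorem~\ref{thm:gauss} is caused by the high order per stage.
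The idea is to find an interval on which the quadrature rule has no nodes to spare, and to concentrate the energy at one node of that interval.

\begin{theorem}\label{thm:lower1}
  Every $s$-stage method with positive weights, nodes in $[0,1]$ and order at least $p$ satisfies $K\gtrsim p/(2s-p+1)$.
\end{theorem}
\begin{proof}
  Let $q=\lfloor(p-1)/2\rfloor$, $n=q-3$ and $r=s-n\le4(2s-p+1)$.
  Then $\mathsf B(2q+1)$ and $\mathsf C(q)$ hold.
  Since $K\ge1$, we may assume that $n/r$ exceeds a large absolute constant, and we have to show that $K\gtrsim n/r$.

  Let $P_m$ be the orthonormal Legendre polynomials on $[0,1]$ and let
  \[
    \mc K(\tau,\sigma)=\sum_{m<n}P_m(\tau)P_m(\sigma)
    =a_n\frac{P_n(\tau)P_{n-1}(\sigma)-P_{n-1}(\tau)P_n(\sigma)}{\tau-\sigma},\qquad 0<a_n<1.
  \]
  We use the classical facts \cite{Sze75} that $(\tau(1-\tau))^{1/4}|P_m(\tau)|\lesssim1$, that $\mc K(\tau,\tau)\asymp n$ on $[\frac14,\frac34]$, and that the zeros of $P_n$ divide $[0,1]$ into intervals of length $\mc O(1/n)$.
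  The Legendre equation gives $(\tau(1-\tau)\mc K(\tau,\tau))'=-2na_nP_nP_{n-1}$, so the derivative of $\mc K(\tau,\tau)$ is also $\mc O(n)$ on $[\frac14,\frac34]$.
  It further gives $\int_0^1\tau(1-\tau)f'^2\le n(n+1)\|f\|^2$ for $f\in\R[\tau]_n$. Hence
  \[
    \mc Df:=\big(\tau^2(1-\tau)^2f\big)'\quad\text{satisfies}\quad\|\mc Df\|\lesssim n\|f\|\qquad\text{for }f\in\R[\tau]_n.
  \]

  \emph{Step 1: choice of an interval.}
  The matrix $G=[\sqrt{\beta_i\beta_j}\,\mc K(\gamma_i,\gamma_j)]$ is an orthogonal projection of rank $n$, so $\sum_j(1-G_{jj})=r$.
  Divide $[\frac14,\frac34)$ into $2r$ half-open intervals of equal length.
  For one of them, $\mc I$, the index set $\mc J=\{j:\gamma_j\in\mc I\}$ satisfies $\sum_{j\in\mc J}(1-G_{jj})\le\frac12$.
  The principal submatrix $G_{\mc J}$ then has its eigenvalues in $[\frac12,1]$, and
  \[
    Z:=G_{\mc J}^{-1}-I\ge0,\qquad\tr Z\le1,\qquad|\mc J|\le2n,\qquad\beta_j\lesssim1/n\quad(j\in\mc J).
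  \]
  For $i\in\mc J$ define
  \[
    f_i=\sqrt{\beta_i}\,\mc K(\cdot,\gamma_i),\qquad e_i=\sum_{j\in\mc J}Z_{ji}f_j,\qquad g_i=f_i+e_i.
  \]
  Then $\sqrt{\beta_j}\,g_i(\gamma_j)=\delta_{ij}$ for $j\in\mc J$.
  The Gram matrix of the $f_i$ is $G_{\mc J}\le I$, so $\|f_i\|\le1$ and $\sum_i\|e_i\|^2\le\tr Z^2\le1$.

  \emph{Step 2: choice of a node.}
  Let $T_{ij}=\sqrt{\beta_i}\,(\mc Df_j)(\gamma_i)$ for $i,j\in\mc J$.
  The quadrature is exact for $(\mc Df)^2$ when $\deg f<n$, so $T$ has spectral norm $\mc O(n)$.
  The bounds on $\mc K(\tau,\tau)$ and its derivative give $|T_{ii}|\lesssim\beta_in\lesssim1$. Therefore
  \[
    \sum_{i\in\mc J}\sqrt{\beta_i}\,|(\mc Dg_i)(\gamma_i)|=\sum_{i\in\mc J}|T_{ii}+(TZ)_{ii}|\lesssim|\mc J|+n\tr Z\lesssim n.
  \]
  The closed interval between consecutive zeros $a,b$ of $P_n$ contains a node.
  Otherwise $P_n^2/((\tau-a)(\tau-b))$, whose integral is zero, would have a positive quadrature sum.
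  Thus the middle third of $\mc I$ contains $\gtrsim n/r$ nodes. By averaging, one of them, $\gamma_i$, satisfies
  \begin{equation}\label{eq:node}
    \|e_i\|^2\lesssim r/n,\qquad\sqrt{\beta_i}\,|(\mc Dg_i)(\gamma_i)|\lesssim r.
  \end{equation}

  \emph{Step 3: the test polynomial.}
  Let $H_0=(\tau^2(1-\tau)^2g_i)^2$ and $y=\tau-\gamma_i$.
  We have $H_0'(\gamma_j)=0$ for $j\in\mc J\setminus\{i\}$, and $H_0'(\gamma_i)\lesssim r\,g_i(\gamma_i)^2$ by \eqref{eq:node}.
  The polynomial $\tau(1-\tau)yf_i$ has degree at most $n+2$, and it is $\mc O(n^{-1/2})$ on $[0,1]$ by the second formula for $\mc K$.
  On $[0,1]\setminus\mc I$ we have $|y|\ge1/(12r)$, so Bernstein's inequality gives $|\mc Df_i|\lesssim\sqrt n/|y|$ there. Consequently, on $[0,1]\setminus\mc I$,
  \[
    |H_0'|\le(1-\tau)\Big(n\big(\tau(1-\tau)g_i\big)^2+\frac{(\mc Dg_i)^2}n\Big)
    \lesssim(1-\tau)\Big(\frac1{y^2}+ne_i^2+\frac{(\mc De_i)^2}n\Big).
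  \]
  Let $\chi=(1-\psi_m(y))/y$ with $m=24r+1$, a polynomial of degree at most $n$.
  By \eqref{eq:bump}, $\chi^2\ge1/(4y^2)$ on $[0,1]\setminus\mc I$ and $\|\chi\|^2\lesssim r$.
  For a large absolute constant $C$, the sum of squares
  \[
    S=C\big(\chi^2+ne_i^2+(\mc De_i)^2/n+rg_i^2\big)
  \]
  therefore satisfies $H_0'\le(1-\tau)S$ at all nodes, and $\int_0^1S\lesssim r$ by \eqref{eq:node}.
  The polynomial
  \[
    H(\tau)=H_0(\tau)+\int_\tau^1(1-\sigma)S(\sigma)\td\sigma
  \]
  has degree at most $2n+6=2q$, is non-negative on $\R$, and has $H'(\gamma_j)\le0$ for all $j$.
  Since $H(0)\lesssim r$ and $H(\gamma_i)\gtrsim1/\beta_i\gtrsim n$, the claim follows from Lemma~\ref{lem:poly}.
\end{proof}

\subsection{Methods with many stages}

Theorem~\ref{thm:lower1} gives no information when $s$ is much larger than $p$.
In that range we use a quantitative counterpart of the barrier in \cite{GotGHLST26}.
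Passivity and order force the negative entries of $A$ to have a certain size, and these entries produce overshoot.

\begin{theorem}\label{thm:lower2}
  Every passive $s$-stage method with nodes in $[0,1]$ and order at least $p\ge3$ satisfies $K-1\gtrsim p^2/s^2$.
\end{theorem}
\begin{proof}
  We may assume that $\varepsilon:=\sqrt K-1\le\frac12$.
  Let $m$ be the largest odd number with $8m-5\le p$, so that $p/19\le m\le s$.
  Divide $[0,1]$ into $m$ equal intervals. One of them, $\mc I$, has at most $s/m$ nodes in its interior.
  With $\tau_0$ its midpoint, let $v(\tau)=\psi_m(\tau-\tau_0)^2$ and $w=v^2$, and let $v_j,w_j$ be their values at the nodes.
  Then $2\deg w+3\le p$, and by \eqref{eq:bump}
  \begin{equation}\label{eq:vw}
    \int_0^1v\le\frac4m,\qquad w_iw_j|\gamma_i-\gamma_j|\le\frac2mv_iv_j,\qquad w\ge\frac12\ \text{ on }\mc I.
  \end{equation}
  Writing $\alpha_{ij}^\pm=\max\{\pm\alpha_{ij},0\}$, we estimate $\Sigma:=\sum_{i,j}\beta_i\alpha_{ij}^-w_iw_j|\gamma_i-\gamma_j|$ from both sides.

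  \emph{Step 1: upper bound.}
  Let $i$ be an index that maximizes $\sum_j\alpha_{ij}^-v_j$, let $a$ be the maximum, and let $b=a+\int_0^1v$.
  For every $l$ we have $\sum_j\alpha_{lj}v_j=\int_0^{\gamma_l}v$, and so $\sum_j\alpha_{lj}^+v_j\le b$.
  Take $\xi=1$, with $k_j=-v_j/b$ if $\alpha_{ij}<0$ and $k_j=0$ otherwise.
  Then $X_l\ge0\ge k_l$ for all $l$, so the family is admissible, and $X_i=1+a/b$.
  Lemma~\ref{lem:adm} gives $a\le\varepsilon b$, hence $a\le8\varepsilon/m$.
  By \eqref{eq:vw}, $\Sigma\le64\varepsilon/m^3$.

  \emph{Step 2: lower bound.}
  Let $\lambda$ be the measure $w\td\tau$ on $[0,1]$, let $\eta=\sum_j\beta_jw_j\delta_{\gamma_j}-\lambda$, and let $\mc E$ be the bilinear form on measures with kernel $|\tau-\sigma|$.
  The order conditions $\sum_{i,j}\beta_i\gamma_i^k\alpha_{ij}\gamma_j^l=\int_0^1\int_0^\tau\tau^k\sigma^l\td\sigma\td\tau$ for $k+l+2\le p$ give
  \[
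    \sum_{i,j}\beta_i\alpha_{ij}w_iw_j(\gamma_i-\gamma_j)=\tfrac12\mc E(\lambda,\lambda),\qquad\sum_{i,j}M_{ij}w_iw_j=0.
  \]
  Since $M\ge0$, the second relation implies $\sum_jM_{ij}w_j=0$ for all $i$.
  The function $w(\tau)\int_0^1|\tau-\sigma|w(\sigma)\td\sigma$ is a polynomial of degree less than $p$ on $[0,1]$, so $\mc E(\eta,\lambda)=0$. Also, $\eta$ has total mass zero.
  The representation $|\tau-\sigma|=\int_0^1(1_{\tau\le t}-1_{\sigma\le t})^2\td t$ now yields, with $\Delta(t)=\eta([0,t])$,
  \[
    \mc E(\eta,\eta)=-2\|\Delta\|^2,\qquad
    \sum_{i,j}M_{ij}w_iw_j|\gamma_i-\gamma_j|=-2\int_0^1\sum_{\gamma_i,\gamma_j\le t}M_{ij}w_iw_j\td t\le0.
  \]
  Using $|\alpha_{ij}|=\alpha_{ij}+2\alpha_{ij}^-$ and $\beta_i\alpha_{ij}+\beta_j\alpha_{ji}=\beta_i\beta_j+M_{ij}$, we obtain
  \[
    \tfrac12\mc E(\lambda,\lambda)\le\sum_{i,j}\beta_i|\alpha_{ij}|w_iw_j|\gamma_i-\gamma_j|
    \le\tfrac12\mc E(\lambda+\eta,\lambda+\eta)+2\Sigma
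    =\tfrac12\mc E(\lambda,\lambda)-\|\Delta\|^2+2\Sigma.
  \]
  The nodes cut $\mc I$ into at most $2s/m$ pieces, on each of which $\Delta'\le-\frac12$.
  A piece of length $d$ contributes at least $d^3/48$ to $\|\Delta\|^2$, so by convexity $2\Sigma\ge\|\Delta\|^2\ge1/(192ms^2)$.
  Together with Step 1, this gives $\varepsilon\gtrsim m^2/s^2$.
\end{proof}

\section{Methods with small overshoot}\label{sec:upper}

Both families in this section have an invertible matrix $A$, as is usually required for descriptor systems.

\subsection{Conservative methods with many stages}

A composition of midpoint steps is conservative and has overshoot $1$, but its order is only two.
We raise the order by a small skew-symmetric correction that is concentrated near the diagonal.

\begin{theorem}\label{thm:upper1}
  There is an absolute constant $C_0$ such that, for every $q\ge1$ and every even $N\ge C_0q$, there is a conservative method with $N+1$ stages, order at least $2q+1$, invertible $A$ and $K-1\lesssim q^2/N^2$.
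\end{theorem}
\begin{proof}
  We take $C_0\ge4$, number the stages by $j=0,\dots,N$, and set $\kappa=q/N$ and $j_*=\min\{j,N-j\}$.

  \emph{Step 1: the quadrature.}
  We use the Clenshaw-Curtis rule, which has the nodes $\gamma_j=\sin^2(\vartheta_j/2)$, $\vartheta_j=j\pi/N$, and is exact on $\R[\tau]_N$.
  Its weights \cite{Wal06} are $\beta_0=\beta_N=1/(2N^2-2)$ and
  \[
    \beta_j=\frac1N\Big(1-\sum_{1\le m<N/2}\frac{2\cos2m\vartheta_j}{4m^2-1}-\frac{(-1)^j}{N^2-1}\Big),\qquad0<j<N.
  \]
  Let $\bar\beta_j=\frac\pi{2N}\sin\vartheta_j$ and $a_l=1/((N+2l)^2-1)$.
  The Fourier series of $|\sin\vartheta|$, followed by two summations by parts with the convex sequence $a_l$, gives for $0<j<N$
  \[
    |\beta_j-\bar\beta_j|=\frac2N\Big|\frac{a_0}2+\sum_{l\ge1}a_l\cos2l\vartheta_j\Big|
    \le\frac{a_0-a_1}{N\sin^2\vartheta_j}\le\frac4{N^4\sin^2\vartheta_j}\le\frac{\bar\beta_j}{\pi j_*^3}.
  \]
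  Thus the weights are positive, and for all $j$
  \begin{equation}\label{eq:cc}
    N^2|\beta_j-\bar\beta_j|+|\bar\beta_j/\beta_j-1|\lesssim(1+j_*)^{-2}.
  \end{equation}

  \emph{Step 2: the method.}
  The stage defect of the composition of midpoint steps with lengths $\beta_j$ is
  \[
    (\delta f)_j=\int_0^{\gamma_j}f-\sum_{l<j}\beta_lf(\gamma_l)-\tfrac12\beta_jf(\gamma_j).
  \]
  For $f\in\R[\tau]_{2q-2}$, exactness of the quadrature gives $\ip f{\delta f}=\frac12(\int_0^1f)^2-\frac12\ip f1^2=0$.
  Hence the form $\ip f{\delta g}$ is skew-symmetric on $\R[\tau]_{2q-2}$.

  Fix a smooth even function $\eta$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
  By Poisson summation, $\Psi(\vartheta)=\frac1{2\pi}\sum_{k\in\mathbb Z}\eta(k/q)e^{\ii k\vartheta}$ satisfies $|\partial_\vartheta^a\Psi|\lesssim q^{a+1}(1+q|\vartheta|)^{-4}$ for $|\vartheta|\le\pi$ and $a\le3$.
  Write $\hat f=\frac12f\sin\vartheta$, and define $g_l\in\R[\tau]_{2q-2}$ by
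  \[
    \hat g_l=\frac{\bar\beta_l}{\beta_l}\big(\Psi(\vartheta-\vartheta_l)-\Psi(\vartheta+\vartheta_l)\big)
    =\frac{2\bar\beta_l}{\pi\beta_l}\sum_{k\ge1}\eta(k/q)\sin k\vartheta_l\sin k\vartheta.
  \]
  If $\deg f<q$, then $\hat f$ is a sine polynomial of degree at most $q$, and discrete orthogonality gives $\sum_l\beta_lf(\gamma_l)g_l=f$.
  We set
  \[
    D_{jl}=(\delta g_l)_j,\qquad G_{jl}=D_{jl}-D_{lj}-\ip{g_j}{\delta g_l},\qquad
    \alpha_{jl}=\beta_l\big(\tfrac12+\tfrac12\sgn(j-l)+G_{jl}\big).
  \]
  The matrix $G$ is skew-symmetric, so $M=0$. For $\deg f<q$,
  \[
    \sum_lG_{jl}\beta_lf(\gamma_l)=(\delta f)_j-\ip{\delta g_j}f-\ip{g_j}{\delta f}=(\delta f)_j,
  \]
  which is $\mathsf C(q)$. Together with $M=0$ this implies $\mathsf D(q)$, so the order is at least $2q+1$.

  \emph{Step 3: the size of the correction.}
  Let $\rho_{jl}=(1+\kappa|j-l|)^{-1}$ and $\nu_j=\kappa+(1+j_*)^{-2}$.
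  The sum of $\nu_j$ over any block of $\lceil1/\kappa\rceil$ consecutive indices is $\mc O(1)$.
  We claim that the forward differences $\partial_1,\partial_2$ in the two indices satisfy
  \begin{equation}\label{eq:small}
    |\partial_1^a\partial_2^bG_{jl}|\lesssim\kappa^2\nu_j^a\nu_l^b\rho_{jl}^3,\qquad a,b\in\{0,1\}.
  \end{equation}
  Let $f$ be $g_l$ or $(g_{l+1}-g_l)/\nu_l$.
  By \eqref{eq:cc}, $|\partial_\vartheta^a\hat f|\lesssim q^{a+1}(1+q|\vartheta-\vartheta_l|)^{-4}$ on $[0,\pi]$ for $a\le2$.
  Since $\hat f$ vanishes at $0$ and $\pi$, it follows that $|f(\gamma_j)|\lesssim q^2\rho_{jl}^4$ and $\beta_j|f(\gamma_j)|\lesssim\kappa\rho_{jl}^4$.
  Moreover,
  \[
    (\delta f)_{j+1}-(\delta f)_j=\int_{\vartheta_j}^{\vartheta_{j+1}}\hat f\td\vartheta
    -\frac\pi{2N}\big(\hat f(\vartheta_j)+\hat f(\vartheta_{j+1})\big)
    -\frac12\sum_{m=j}^{j+1}(\beta_m-\bar\beta_m)f(\gamma_m).
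  \]
  By the error bound for the trapezoidal rule and \eqref{eq:cc}, this is $\mc O(\kappa^2\nu_j\rho_{jl}^4)$.
  We sum these increments from $(\delta f)_0=-\frac12\beta_0f(0)$ if $j\le l$, and from $(\delta f)_N=\frac12\beta_Nf(1)$ if $j>l$, to get $|(\delta f)_j|\lesssim\kappa^2\rho_{jl}^3$.
  Thus $D$ and $D^T$ satisfy \eqref{eq:small}.
  So does $\ip{g_j}{\delta g_l}=\sum_m\beta_mg_j(\gamma_m)D_{ml}$, because $\sum_m\kappa\rho_{jm}^4\rho_{ml}^3\lesssim\rho_{jl}^3$.

  \emph{Step 4: the overshoot.}
  For an admissible family, let $\xi_{-1}=\xi$, $\xi_j=\xi_{j-1}+\beta_jk_j$ and $Y=\max_{j\ge-1}|\xi_j|$. Then
  \[
    X_j=\tfrac12(\xi_{j-1}+\xi_j)+\sum_lG_{jl}(\xi_l-\xi_{l-1}),
  \]
  and summation by parts gives $|X_j|\le(1+\mc O(\kappa^2))Y$. Since $G$ is skew-symmetric, for every $i$
  \[
    0\ge2\sum_{j\le i}\beta_jk_j^TX_j=|\xi_i|^2-|\xi|^2+2\sum_{j\le i<l}G_{jl}(\xi_j-\xi_{j-1})^T(\xi_l-\xi_{l-1}).
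  \]
  We sum by parts in both indices.
  By \eqref{eq:small}, the corner and edge terms are $\mc O(\kappa^2Y^2)$.
  The same holds for the interior terms, since summing over blocks gives $\sum_{j\le i<l}\nu_j\nu_l\rho_{jl}^3\lesssim\sum_{a,b\ge0}(1+a+b)^{-3}<\infty$.
  Hence $Y^2\le|\xi|^2+\mc O(\kappa^2Y^2)$, and for large $C_0$ we get $Y^2\le(1+\mc O(\kappa^2))|\xi|^2$. This proves the bound on $K$.
  Finally, if $Ak=0$, then $\xi=0$, $X=0$ and $k$ form an admissible family, so $Y=0$ and $k=0$.
\end{proof}

\subsection{Passive methods of nearly maximal order}\label{ssec:few}

When few stages are available beyond those of the Gauss-Legendre method, we use them to damp the highest modes.
The method is of summation-by-parts type \cite{NorL13}, and the damping is in the spirit of spectral viscosity \cite{Tad89}.
It is graded geometrically, which will allow us to localize the energy estimate in time.

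\begin{theorem}\label{thm:upper2}
  Let $q\ge2$ and $L$ be integers with $8\log_2q\le L\le q/2$, and let $\ell=q/L$.
  There is a passive method with $q+\mc O(L\log\ell)$ stages, order at least $2q+1$, invertible $A$ and $K\lesssim\ell$.
\end{theorem}

We first define the quadrature and prove a lemma. Let $N=\lceil2\log_2\ell\rceil\le q$ and $s=q+(N+4)L\lesssim q$, and let
\[
  d=\prod_{1\le2^j\le q/N}(\tau+4^{-j})(1-\tau+4^{-j}),\qquad
  \mu=q\sum_{1\le2^j\le q}\Big(\frac{2^{-j}}{\tau+4^{-j}}+\frac{2^{-j}}{1-\tau+4^{-j}}\Big).
\]
Let $d_0$ be the same product as $d$, taken over $1\le2^j\le q$. Both $d$ and $d_0$ have degree at most $L/2$, and on $[0,1]$
\begin{equation}\label{eq:mu}
  \mu\asymp\frac q{|\sin\vartheta|+1/q},\qquad\frac1\mu\asymp\frac{\tau(1-\tau)+q^{-2}}{q^2}\,\mu.
\end{equation}
We define the spaces of rational functions
\[
  U_m=\frac{\R[\tau]_{q+(m+1)L}}{d^m},\qquad\mc M=\frac{\R[\tau]_L}d,\qquad\hat U=\frac{\R[\tau]_{s-1}}{d_0d^{N+2}}.
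\]
Then $U_0\subset\dots\subset U_{N+2}\subset\hat U$ and $\mc M\subset U_1$.
Both differentiation and multiplication by an element of $\mc M$ map $U_m$ into $U_{m+1}$.
The $s$-point Gauss rule for the weight $(d_0d^{N+2})^{-2}$ provides nodes $\gamma_j\in(0,1)$ and weights $\beta_j>0$ with
\[
  \ip fg=\int_0^1fg\qquad\text{for all }f,g\in\hat U,
\]
and evaluation at these nodes identifies $\hat U$ with $\R^s$.
We equip $\R^s$ with the norm $\|v\|_*^2=\sum_j\beta_j\mu(\gamma_j)v_j^2$.
The next lemma uses the classical approach to Bernstein inequalities through Blaschke products, cf.~\cite[Chapter 7]{BorE95}.

\begin{lemma}\label{lem:bern}
  For $f\in U_{N+1}$ and $v\in\R^s$ we have
  \begin{gather*}
    \|f\|_*^2\asymp q\int_0^\pi f^2\td\vartheta,\qquad\|f\|_\infty\lesssim\|f\|_*,\qquad\max_j|v_j|\lesssim\|v\|_*,\\
    |\partial_\vartheta f|\lesssim q\|f\|_\infty,\qquad|f'|\lesssim\mu\|f\|_\infty,\qquad|\ip{f'}v|\lesssim\|f\|_*\|v\|_*.
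  \end{gather*}
\end{lemma}
\begin{proof}
  Let first $f\in\hat U$, regarded as a rational function of $\zeta=e^{\ii\vartheta}$.
  Its poles $\zeta_k$ in the unit disc are $0$, with order at most $s$, and the points that correspond to $\tau=-4^{-j}$ and $\tau=1+4^{-j}$, which have distance $\asymp2^{-j}$ from the circle.
  Counting multiplicities, $\sum_k(1-|\zeta_k|)^{-1}\lesssim s+q+N(q/N)\lesssim q$.
  The Blaschke product $\mc B$ with zeros $\zeta_k$ therefore has derivative $\mc O(q)$ on the circle, hence on the disc.
  So $|\mc B|\ge\frac12$ for $e^{-c/q}\le|\zeta|\le1$, with an absolute $c>0$.

  For $\iota\in\{0,1\}$, the function $\mc Bf\cdot(1+1/q-\zeta^2)^{\iota/2}$ is holomorphic on the closed disc, so its $L^2$ and $L^\infty$ means on circles increase with the radius.
  Let $\varrho=|\sin\vartheta|+1/q$. Since $f$ is even in $\vartheta$, we obtain for $|y|\le c/q$
  \[
    |f(\vartheta+\ii y)|\le2\|f\|_\infty,\qquad
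    \int_{-\pi}^\pi|f(\vartheta+\ii y)|^2\varrho^\iota\td\vartheta\lesssim\int_{-\pi}^\pi f^2\varrho^\iota\td\vartheta.
  \]
  By Cauchy's formula, $\partial_\vartheta^a$ then has norm $\mc O(q^a)$ on $\hat U$ for $a=1,2$, both in $L^2(\textup{d}\vartheta)$ and in $L^\infty$.
  The mean value inequality on discs of radius $c/q$ gives the pointwise bound $f^2\varrho^\iota\lesssim q\int f^2\varrho^\iota\td\vartheta$.
  Hence, for a small absolute $c'>0$, the set $|\sin\vartheta|\le c'/q$ carries at most half of this integral.
  Outside that set $\varrho\asymp|\sin\vartheta|$, and the cases $\iota=0$ and $\iota=1$ yield
  \begin{equation}\label{eq:two}
    \|f\|_\infty^2\lesssim q\int_0^\pi f^2\td\vartheta\asymp\int_0^1f^2\mu,\qquad f(\tau)^2\lesssim\mu(\tau)\|f\|^2.
  \end{equation}
  Applied to the $j$-th unit vector of $\hat U\cong\R^s$, the second bound gives $\beta_j\mu(\gamma_j)\gtrsim1$, so $|v_j|\lesssim\|v\|_*$.

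  Next, $f'=2\partial_\vartheta f/\sin\vartheta$, and $\partial_\vartheta f$ vanishes at $0$ and $\pi$.
  The bounds on $\partial_\vartheta f$ and $\partial_\vartheta^2f$ thus give $|f'|\lesssim\mu\|f\|_\infty$.
  Using this where $\sin\vartheta<1/q$, we get
  \[
    \int_0^1\frac{f'^2}\mu\lesssim\|f\|_\infty^2+\frac1q\int_0^\pi(\partial_\vartheta f)^2\td\vartheta\lesssim\int_0^1f^2\mu.
  \]
  Finally, for $g\in U_{N+2}$ the product of $g\mu$ with any polynomial of degree at most two lies in $\hat U$.
  For $f\in U_{N+1}$ this gives $\|f\|_*^2=\int_0^1f^2\mu$ and, by \eqref{eq:mu}, $\ip{f'}{f'/\mu}\asymp\int_0^1f'^2/\mu$.
  The remaining claims follow from \eqref{eq:two} and the Cauchy-Schwarz inequality.
\end{proof}

The lemma extends to vector-valued functions by applying it to components, and we use it in that form.

\begin{proof}[Proof of Theorem~\ref{thm:upper2}]
  \emph{Step 1: the method.}
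  Let $\Pi$ be the projection of $\R^s$ onto $U_{N+1}$ that is orthogonal for $\|\cdot\|_*$.
  Let $V:U_{N+1}\to U_0$ be the de la Vall\'ee Poussin mean that multiplies $\cos k\vartheta$ by $\min\{1,(q+L-k)_+/L\}$.
  It is the convolution in $\vartheta$ with the kernel
  \begin{equation}\label{eq:vp}
    \frac{\sin((q+L/2)\varphi)\sin(L\varphi/2)}{2\pi L\sin^2(\varphi/2)}
    =\mc O\Big(\min\Big\{\frac1{|\varphi|},\frac1{L\varphi^2}\Big\}\Big),\qquad|\varphi|\le\pi.
  \end{equation}
  The operator $F=I-V\Pi$ has kernel $\R[\tau]_q$, and $\|Fv\|_*\lesssim\|v\|_*$ by Lemma~\ref{lem:bern}.
  With distances measured in $\|\cdot\|_*$, define a symmetric bilinear form by
  \[
    \sigma(v,v)=\ell^{-2}\Big(\|Fv\|_*^2+\sum_{m=1}^N4^m\dist(v,U_m)^2\Big).
  \]
  Its kernel is again $\R[\tau]_q$.
  Given $\xi$ and $k$, we define the stage vector $X$ by
  \begin{equation}\label{eq:method}
    \ip{(\Pi X)'}v-\ip{X-\Pi X}{(\Pi v)'}+\big((\Pi X)(0)-\xi\big)^T(\Pi v)(0)+\sigma(X,v)=\ip kv\quad\text{for all }v.
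  \end{equation}
  The choice $v=X$ gives
  \begin{equation}\label{eq:energy}
    |(\Pi X)(1)|^2-|\xi|^2+|(\Pi X)(0)-\xi|^2+2\sigma(X,X)=2\ip kX.
  \end{equation}
  If $\xi=0$ and $k=0$, then $X\in\R[\tau]_q$ and $X(0)=0$ by \eqref{eq:energy}, and $X'=0$ by \eqref{eq:method}.
  So \eqref{eq:method} is uniquely solvable.
  Every $X\in\R[\tau]_q$ solves it with $\xi=X(0)$ and $k=X'$.
  Hence $X_i=\xi+\sum_j\alpha_{ij}k_j$ for a matrix $A$ that satisfies $\mathsf C(q)$. This matrix is invertible, since $X$ and $\xi$ determine $k$.

  For $v\in\R[\tau]_q$, integration by parts turns \eqref{eq:method} into
  \[
    (\Pi X)(1)^Tv(1)-\xi^Tv(0)-\ip X{v'}=\ip kv.
  \]
  For $v=1$ this shows that $(\Pi X)(1)=\xi+\sum_j\beta_jk_j$, so \eqref{eq:energy} with $\xi=0$ gives $k^TMk\ge0$.
  For $v(\tau)=\int_\tau^1f$ with $\deg f<q$ it gives $\mathsf D(q)$.
  Since $\mathsf B(2q+1)$ holds, the method is passive and has order at least $2q+1$.

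  \emph{Step 2: a localized energy estimate.}
  Take an admissible family with $|\xi|\le1$. Then $\sigma(X,X)\le\frac12$ by \eqref{eq:energy}.
  Write $X=w+e$, with $w$ the closest point of $U_N$, and let $Y=\|w\|_\infty$. We have $\|e\|_*\le\ell2^{-N}\le1/\ell$.
  We claim that every non-increasing $\phi\in\mc M$ with values in $[0,1]$ satisfies
  \begin{equation}\label{eq:local}
    \int_0^1|\phi'|\,|w|^2\lesssim1+Y/\sqrt\ell.
  \end{equation}
  We test \eqref{eq:method} with the nodewise product $v=\phi X$, for which $\ip kv\le0$.
  Since $\phi w\in U_{N+1}$, we have $\Pi X=w+\Pi e$ and $\Pi v=\phi w+\Pi(\phi e)$. The first two terms of \eqref{eq:method} therefore add up to
  \[
    \int_0^1\phi w^Tw'-\ip e{\phi'w}+\big[\phi w^T\Pi e\big]_0^1+\ip{(\Pi e)'}{\phi e}-\ip{e-\Pi e}{(\Pi(\phi e))'}.
  \]
  Here $|\ip e{\phi'w}|\lesssim Y\|e\|_*$, because $\ip{\phi'}{\phi'/\mu}\lesssim\ip{-\phi'}1\le1$.
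  The other terms that contain $e$ are bounded by Lemma~\ref{lem:bern}.
  Up to an error $\mc O((1+Y)/\ell)$, the first three terms of \eqref{eq:method} thus equal
  \[
    \int_0^1\phi w^Tw'+\phi(0)(w(0)-\xi)^Tw(0)\ge\frac12\int_0^1|\phi'|\,|w|^2-\frac12.
  \]

  It remains to bound $\sigma(X,v)$.
  We have $\dist(v,U_m)\le\dist(X,U_{m-1})$ and $\dist(X,U_0)\le\|FX\|_*$, so that $\sigma(v,v)\le4\sigma(X,X)+\ell^{-2}\|Fv\|_*^2$. Furthermore,
  \[
    Fv=F(\phi e)+\phi\,(FX-Fe)+\big(\phi Vw-V(\phi w)\big).
  \]
  The first two terms have norm $\mc O(\ell)$, and the third lies in $U_1$.
  Since $\phi$ is monotone, $\int_{-\pi}^\pi(\phi(\vartheta)-\phi(\vartheta-\varphi))^2\td\vartheta\le2|\varphi|$.
  Lemma~\ref{lem:bern}, \eqref{eq:vp} and Minkowski's inequality then give
  \[
    \|\phi Vw-V(\phi w)\|_*\lesssim Y\sqrt q\int_0^\pi\min\Big\{\frac1\varphi,\frac1{L\varphi^2}\Big\}\sqrt\varphi\td\varphi\lesssim Y\sqrt\ell.
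  \]
  Hence $|\sigma(X,v)|\le\sigma(v,v)^{1/2}\lesssim1+Y/\sqrt\ell$, and \eqref{eq:local} follows.

  \emph{Step 3: choice of $\phi$.}
  By Lemma~\ref{lem:bern}, $|w|\ge Y/2$ on a $\vartheta$-interval $\mc I\subset[0,\pi]$ of length $c/q$, with an absolute $c\in(0,1]$.
  Let $\vartheta_0\gtrsim1/q$ be its midpoint.
  We look for a function $\phi$ as in Step 2 that decreases by $\gtrsim1/\ell$ across $\mc I$.
  This class of functions is invariant under $\phi(\tau)\mapsto1-\phi(1-\tau)$, so we may assume $\vartheta_0\le\pi/2$.
  In the variable $\tau$, the interval then lies in $[0,\vartheta_0^2]$ and has length $\asymp\vartheta_0/q$.

  If $\vartheta_0\le1/L$, take $\phi=a/(\tau+a)$, where $\tau+a$ is a factor of $d$ with $\sqrt a\asymp\max\{\vartheta_0,N/q\}$.
  The decrease across $\mc I$ is
  \[
    \gtrsim\frac{\vartheta_0}{qa}\gtrsim\min\Big\{\frac Lq,\frac1{N^2}\Big\}\gtrsim\frac1\ell.
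  \]
  If $\vartheta_0>1/L$, let $m$ be the largest odd number with $m\le L/4$, and let
  \[
    g=\psi_m\Big(\sin\frac{\vartheta-\vartheta_0}2\Big)^4+\psi_m\Big(\sin\frac{\vartheta+\vartheta_0}2\Big)^4\in\R[\tau]_{2m-2}.
  \]
  By \eqref{eq:bump}, $g\ge\frac12$ on $\mc I$ and $\int_0^1g\td\tau\lesssim\vartheta_0/m+1/m^2\lesssim\vartheta_0/L$.
  The polynomial $\phi(\tau)=\int_\tau^1g/\int_0^1g$ has degree at most $L/2$, so it lies in $\mc M$. It decreases by $\gtrsim L/q=1/\ell$ across $\mc I$.

  In both cases \eqref{eq:local} gives $Y^2/\ell\lesssim1+Y/\sqrt\ell$, that is, $Y\lesssim\sqrt\ell$.
  Since $|e_j|\lesssim\|e\|_*\le1$, we conclude that $|X_j|^2\lesssim\ell$, and Lemma~\ref{lem:adm} gives $K\lesssim\ell$.
\end{proof}

\subsection{The optimal overshoot}

We can now combine the previous results.

\begin{theorem}[optimal overshoot]\label{thm:main}
  Let $3\le p\le2s$ and $\Theta=p^2/(s(2s-p+1))$. For passive methods with nodes in $[0,1]$,
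  \[
    \Theta\lesssim K^*(s,p)-1\lesssim\Theta\log^2(2+\Theta).
  \]
  If $s/p$ exceeds an absolute constant, the bound $K-1\lesssim\Theta\asymp p^2/s^2$ is attained by a conservative method.
\end{theorem}
\begin{proof}
  The bounds in Theorems~\ref{thm:lower1} and \ref{thm:lower2} decrease with $s$, so $K^*\ge cp/(2s-p+1)$ and $K^*-1\ge cp^2/s^2$ for an absolute $c>0$.
  If $cp/(2s-p+1)\ge2$, the first bound gives $K^*-1\ge K^*/2\gtrsim\Theta$.
  Otherwise $2s-p+1\asymp s$, and the second bound gives $K^*-1\gtrsim\Theta$.

  For the upper bound, let $q=\lceil p/2\rceil$.
  If $s\ge C_0q+2$, we apply Theorem~\ref{thm:upper1} with the largest even $N<s$.
  Otherwise $\Lambda:=q/(s-q+1)\asymp\Theta\gtrsim1$.
  Let $\ell_0=C_1(1+\Lambda)\log(2+\Lambda)$ with a large absolute constant $C_1$, and let $L=\lfloor q/\ell_0\rfloor$.

  If $L\ge8\log_2q$, Theorem~\ref{thm:upper2} gives a method with $K\lesssim\ell_0$ and $q+\mc O(q\ell_0^{-1}\log\ell_0)$ stages.
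  For large $C_1$ this number is less than $q+q/\Lambda=s+1$.
  If $L<8\log_2q$, then $q/\log q\lesssim\ell_0$, so $q\lesssim\ell_0\log\ell_0\lesssim\Theta\log^2(2+\Theta)$.
  In this case we use $q$-stage Gauss-Legendre collocation, for which $K\lesssim q$ by Theorem~\ref{thm:gauss}.
\end{proof}

In particular, along a sequence of pairs $(s,p)$ with $p\to\infty$, the overshoot $K^*(s,p)$ is bounded if and only if $\liminf s/p>1/2$, and it tends to $1$ if and only if $s/p\to\infty$.
When $2s-p$ is bounded, Gauss-Legendre collocation is optimal up to a constant factor.

\section{Examples}\label{sec:examples}

We apply one step of the three-stage Gauss-Legendre method on the time interval $[-1,1]$, with collocation points $0$ and $\pm\sqrt{3/5}$.
Both systems are linear, so the finite bound of Theorem~\ref{thm:gauss} makes the discrete solutions unique.

\subsection{A lossless circuit}

Consider a unit inductor and a unit capacitor, coupled by an ideal transformer with the modulated ratio $at$:
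\[
  \dot I=-atV,\qquad\dot V=atI,\qquad\mc H=\tfrac12(I^2+V^2).
\]
For $x=I+\ii V$, the collocation polynomial and the energy at the middle stage are
\[
  \tilde x(t)=\frac{10+\ii a(5t^2-3)}{10+2\ii a}\,x_0,\qquad
  \mc H(\tilde x(0))=\frac{100+9a^2}{100+4a^2}\,\mc H(x_0).
\]
The end value $\tilde x(1)=x_0$ coincides with the exact solution, whose energy is constant.
At the middle stage, however, the energy ratio is $13/8$ for $a=5$, and it tends to the sharp bound $9/4$ as $a\to\infty$.

\subsection{A dissipative descriptor system}

Replacing the inductor by a resistance $R>0$, and taking the ratio $-t$, gives the pHDAE of index one
\[
  \dot V=-tI,\qquad0=tV-RI,\qquad\mc H=\tfrac12V^2.
\]
The collocation polynomial for $V$ is a multiple of $750R^2-27+45t^2-250Rt^3$, so that
\[
  \tilde V(0)=\frac{750R^2-27}{750R^2+250R+18}\,V(-1).
\]
As $R\to0$, the exact energy at $t=0$ tends to zero, while the energy at that stage tends to $9/4$ times the initial energy.

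\section{Conclusions and future works}

\subsection{Conclusions}

For pHDAEs with a positive semidefinite quadratic Hamiltonian, we have extended the dissipation inequality of Gauss-Legendre collocation to the stages, with the best possible factors.
For passive methods with nodes in $[0,1]$, we have determined the smallest overshoot in terms of the order and the number of stages.
The bounds agree up to a constant factor when $\Theta$ or $2s-p$ is bounded, and up to the factor $\log^2(2+\Theta)$ in general.
These are worst-case statements over all step sizes. For a fixed smooth ordinary differential equation with nonzero initial energy, the energy ratio of the usual stage solution tends to $1$ as $h\to0$.

\subsection{Future works}

We do not know whether a logarithmic factor is necessary in Theorem~\ref{thm:main}, or whether the methods of Theorem~\ref{thm:upper2} can be made conservative.
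The absolute constants in both constructions have not been optimized, so the design of practical methods with few stages remains open.
The convergence of the new methods for descriptor systems, where the order may be lower than the classical one, also requires a separate study.

\end{document}
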